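# NP-Hardness of SU(N) Lattice Gauge Fixing in Weak, Smooth Fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** For fixed $N\ge2$, $d\ge2$ and $\varepsilon>0$, the Landau and maximal center gauge functionals of an $SU(N)$ field on a periodic lattice of side $L$ and dimension $d$ are shown to be NP-hard to maximize within additive error $L^{d-2-\varepsilon}$. This worst-case result holds even if every link is within $L^{-1+\varepsilon}$ of the identity and every plaquette is within $L^{-2+\varepsilon}$. For the $SU(2)$ Landau gauge, which maximizes a quadratic function over a product of spheres, the exponent for the links is sharp when $d=2$: if they are within $L^{-1-\varepsilon}$ and $L$ is large, a semidefinite program gives the maximum.

**Keywords:** constrained optimization, quadratic functions, lattice gauge fixing, Gribov problem, NP-hardness.

## 1. Introduction and Preliminaries

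Attach a link $U_\mu(x)\in SU(N)$ to each edge $(x,x+e_\mu)$ of the lattice $(\mathbb Z/L\mathbb Z)^d$, and fix a nontrivial unitary representation $\pi:SU(N)\to U(r)$. Gauge fixing is the problem:

$$\text{Maximize } f_U(g)=\sum_{x,\mu}\operatorname{Re}\operatorname{tr}\pi\big(g(x)U_\mu(x)g(x+e_\mu)^{-1}\big)\text{ over all } g(x)\in SU(N).$$

The choice $\pi(g)=g$ gives the Landau gauge. The choice $\pi(g)=g\otimes\bar g$, whose trace is $|\operatorname{tr}g|^2$, gives the maximal center gauge. A plaquette is the ordered product of the links around an elementary square.

The usual methods improve one site at a time. For the $SU(3)$ maximal center gauge, each step of [Montero, 1999] maximizes a quadratic function over $S^3$. That step motivated [Hamaker, 2009], where the maximizer on a single sphere is recognized by its Lagrange multiplier and found by iterating the normalized gradient. The whole lattice can have many local maxima, the copies of [Gribov, 1978]. The question left by the one-site theory is whether the global maximum can be found efficiently, at least for smooth fields.

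The physics literature calls the problem NP-hard by comparison with spin glasses; see [Pawlowski et al., 2010]. Hardness is known for Ising spins on three-dimensional grids, although the planar Ising problem without external field is polynomial [Barahona, 1982]. It is also known for circles and spheres on unrestricted graphs ([Zhang and Huang, 2006], [Kallaugher et al., 2024]). These results do not cover a regular lattice whose edges all have unit strength and carry elements of $SU(N)$, and I know of no earlier proof for that case, even with arbitrary links. In the opposite direction, Corollary 2 of [McRae and Boumal, 2024] makes the semidefinite relaxation exact for orthogonal links within a small multiple of $L^{-3}$ of the identity when $d=2$.

Theorem 1 below proves hardness for all $N\ge2$, $d\ge2$ and $\pi$, with links within $L^{-1+\varepsilon}$ of the identity. The instances are samples of a smooth continuum field, so the difficulty is not an artifact of the lattice. Theorem 2 gives the matching positive result for the two-dimensional $SU(2)$ Landau gauge.

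The field contains many lumps, each of which leaves one phase almost free. The phases are made to satisfy equations encoding a graph coloring. The lumps are those of [Belavin and Polyakov, 1975], and the completion of the square is a weighted form of the one used there and in [Aharonov and Casher, 1979]. Three phases with sum zero act as three colors, as in the kagome antiferromagnet [Huse and Rutenberg, 1992].

Identify $\mathbb R^2$ with $\mathbb C$, and put $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. Single bars denote Euclidean or Frobenius norms, $\|\cdot\|$ is the $L^2$ norm, and $\langle u,v\rangle=u^*v$. Constants $c,C>0$ depend at most on $N$ and $\pi$. A point of $\mathbb Z^2$ is even or odd according to the sum of its coordinates, and $v\sim q$ means $|v-q|=1$.

Deciding whether a connected planar graph of maximum degree at most four is 3-colorable is NP-complete [Garey et al., 1976]. Such a graph can be drawn in polynomial time in a grid of polynomial size, with vertices at grid points and edges along internally disjoint grid paths [Tamassia and Tollis, 1989].

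**Lemma 1** *From such a graph $\Gamma$ one can construct, in polynomial time and within a square of polynomial side, a set $P$ of even points and a set $\mathcal C$ of odd points, called contacts, with the following properties. For phases $\zeta_v$, $v\in P$, of modulus one, put $\Sigma_q=\sum_{v\in P,\,v\sim q}\zeta_v$.*

1. *If $\Gamma$ is 3-colorable, some phases have $\Sigma_q=0$ at every contact.*
2. *If some phases have $|\Sigma_q|\le c/|\mathcal C|$ at every contact, then $\Gamma$ is 3-colorable.*

Proof: Magnify the drawing by 16. On each edge choose a segment between consecutive points of $16\mathbb Z^2$, running in local coordinates from $(0,0)$ to $(16,0)$. Replace $(6,0),\dots,(10,0)$ by $(5,1),\dots,(11,1)$, and add $(8,2)$. Let $P$ and $\mathcal C$ be the even and odd points of the resulting drawing.

Each edge is now a path of length $16t+2$ for some integer $t$. It has one contact with three neighbors in $P$, namely $(8,1)$, and $8t$ contacts with two neighbors.

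Let $\omega=e^{2\pi i/3}$. Given a coloring, assign the corresponding powers of $\omega$ to the vertices, and alternate signs along each edge from both ends toward the triple contact. Since $8t$ is even, the two arriving values are distinct cube roots of unity with a common sign. Their sum has modulus one and is cancelled by the phase at $(8,2)$.

Conversely, let all $|\Sigma_q|\le\gamma$. If three phases have sum of modulus at most $\gamma$, then $|\zeta_1+\zeta_2|=1+O(\gamma)$, so $\zeta_2/\zeta_1=\omega^{\pm1}+O(\gamma)$. The ratio of the phases at the ends of an edge is therefore $\omega^{\pm1}+O(t\gamma)$. Normalize one vertex to have phase 1 and follow a spanning tree. Every vertex phase is within $C\gamma|\mathcal C|$ of a cube root of unity. For small $c$, these roots form a proper coloring. □

## 2. The Field

Place the drawing in the torus $\mathbb T=\mathbb R^2/\ell\mathbb Z^2$, with a margin of at least 4. The integer $\ell$ is polynomial in the size of $\Gamma$ and may be assumed larger than any given constant. Let $k$ be the least integer with $k\ge C_0\log\ell$ and $k\equiv3\pmod4$, and set

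$$\rho=\tfrac1{10},\qquad s=(5/6)^{k/2},\qquad \eta=\rho^ks^{3/2}.$$

We may assume $k\le\ell$, $ks\le1$ and $e^{7/k}\le3/2$.

Write $X\lesssim Y$ if $X\le\ell^CY$ with $C$ *independent of* $C_0$. The constant $C_0$ is chosen so large that the quantities shown below to be $\lesssim s^{1/2}$ are at most $\ell^{-3}$. The letter $K$ denotes powers of $\ell$ whose exponents may depend on $C_0$. In particular, $1/\eta\le K$.

Fix a smooth, efficiently computable cutoff $0\le\kappa\le1$, equal to 1 on $[0,1.2]$ and to 0 on $[1.25,\infty)$. Define

$$w_v(z)=\kappa(|z-v|)\Big(\frac{\rho}{z-v}\Big)^k,\qquad W=e^\varphi=\Big(1+\sum_{v\in P}|w_v|^2\Big)^{1/2},\qquad \chi(z)=\frac12\sum_{q\in\mathcal C}\kappa\Big(\frac{|z-q|}s\Big).$$

Call $|z-v|\le0.15$ the core of $v$, and use there the coordinate $\xi=(z-v)/\rho=|\xi|e^{i\theta}$. Points of $P$ are at least $\sqrt2$ apart. Hence on the core $w_v=\xi^{-k}$, while $\chi$ and all other $w_u$ vanish.

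An even point is at distance 1 or at least $\sqrt5$ from a contact $q$. Thus only the $w_v$ with $v\sim q$ are nonzero on $|z-q|\le1.25s$. Since $(q-v)^{k+1}=1$, they satisfy there

$$w_v'=-k\rho^k(1+O(ks)),\qquad |w_v|\le C\rho^k,\qquad |\nabla\varphi|\lesssim\rho^{2k}.\tag{1}$$

For phases $\zeta$, put $w_\zeta=\sum\zeta_vw_v$, $W_\zeta=(1+|w_\zeta|^2)^{1/2}$, and

$$G_\zeta=\frac1{W_\zeta}\begin{pmatrix}1&-\bar w_\zeta\\ w_\zeta&1\end{pmatrix}\oplus I_{N-2}.$$

Let $G$ be $G_\zeta$ with all phases equal to 1. With $\sigma=\operatorname{diag}(1,-1,0,\dots,0)$ and $\nabla^\perp=(\partial_2,-\partial_1)$, the field and its gauge fixing energy are

$$A=\big(\nabla G+iG\sigma\,\nabla^\perp(\varphi+\chi)\big)G^{-1},\qquad E(g)=\int_{\mathbb T}|\nabla g+gA|^2 .$$

On a core, $G_\zeta$ is a smooth matrix multiplied on the right by $e^{-ik\theta\sigma}$. Also

$$\varphi=-k\log|\xi|+\tfrac12\log(1+|\xi|^{2k}),$$

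so $\nabla^\perp\varphi-k\nabla\theta$ is smooth. The singularities therefore cancel. The field $A$ is smooth with values in $\mathfrak{su}(2)\oplus0$, and $g_\zeta=G_\zeta G^{-1}$ is smooth with values in $SU(N)$. The function

$$V=|\nabla\chi|^2+(1-2\chi)\Delta\varphi$$

extends smoothly across $P$ as well. The functions $A$, $g_\zeta$ and $V$, with their first two derivatives, are bounded by $K$. Put $E_0=2\int_{\mathbb T}V$.

Let $D=\nabla+i\nabla^\perp\varphi$ and $D_\pm=D_1\pm iD_2$, so that

$$2\bar\partial(W\psi)=WD_+\psi,\qquad 2\partial(W\psi)=W\big(D_-\psi+4(\partial\varphi)\psi\big).\tag{2}$$

For vector functions $\psi$ define the non-negative form

$$Q(\psi)=\int(1-\chi)|D_+\psi|^2+\chi|D_-\psi|^2.$$

**Lemma 2** *Let $g$ be a smooth $N\times N$ matrix function, not necessarily unitary, and let $\psi_1,\dots,\psi_N$ be the columns of $gG$. Then*

$$E(g)=Q(\psi_1)+Q(\bar\psi_2)+\sum_{j\ge3}\|\nabla\psi_j\|^2+\int V\big(|\psi_1|^2+|\psi_2|^2\big).\tag{3}$$

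*This remains true if $g$ is defined only locally, up to constant scalar factors of modulus one.*

Proof: Since $G$ is unitary, the integrand of $E$ equals

$$|\nabla(gG)+igG\sigma\nabla^\perp(\varphi+\chi)|^2,$$

which splits into columns. For $\psi=\psi_1$ or $\bar\psi_2$, put $J_\mu=\operatorname{Im}\langle\psi,D_\mu\psi\rangle$. This current is single-valued. It is smooth across $P$, because $e^{ik\theta}\psi$ is smooth on each core. From $[D_1,D_2]=-i\Delta\varphi$,

$$|D_\pm\psi|^2=|D\psi|^2\mp2\operatorname{Im}\langle D_1\psi,D_2\psi\rangle=|D\psi|^2\mp\big(\partial_1J_2-\partial_2J_1+\Delta\varphi\,|\psi|^2\big).$$

Integration by parts now gives

$$Q(\psi)=\int|D\psi|^2+2\nabla^\perp\chi\cdot J-(1-2\chi)\Delta\varphi\,|\psi|^2=\int|D\psi+i(\nabla^\perp\chi)\psi|^2-V|\psi|^2 .$$

Summing over the columns proves (3). □

For unitary $g$, the last term of (3) is $E_0$. The next section shows that $E_0$ is almost attained exactly when $\Gamma$ is 3-colorable.

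## 3. Minimizing the Energy

**Proposition 1** *If $\Gamma$ is 3-colorable, then $E(g_\zeta)\le E_0+\eta^2/8$ for some $\zeta$.*

Proof: Take $\zeta$ from part 1 of Lemma 1. By (3), $E(g_\zeta)-E_0=2Q(\psi)$, where $\psi=(1,w_\zeta)/W_\zeta$. On the cores, $W=W_\zeta$ and $D_+\psi=0$.

Outside the cores, distinct $u,v\in P$ satisfy $|z-u||z-v|\ge0.15(\sqrt2-0.15)>0.18$. Hence

$$W_\zeta^2-W^2=\sum_{u\ne v}\zeta_u\bar\zeta_vw_u\bar w_v$$

and its gradient are $\lesssim(\rho^2/0.18)^k\le\rho^ks^2$. Furthermore, away from $v$,

$$|\bar\partial w_v|\le C(\rho/1.2)^k=C\rho^ks^2.\tag{4}$$

By (2), $|D_+\psi|\lesssim\rho^ks^2$ everywhere.

On the support of $\chi$, which has area $\lesssim s^2$, equation (1) and $\Sigma_q=0$ give $|D_-\psi|\lesssim\rho^ks$. Therefore $Q(\psi)\lesssim\rho^{2k}s^4=\eta^2s$, which suffices by the choice of $C_0$. □

A holomorphic vector function is determined by its length up to a unitary map [Calabi, 1953]. The converse of Proposition 1 needs a version of this fact with an error that is linear in the defect and polynomial in $k$.

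**Lemma 3** *Let $F(\xi)=\sum_{l\ge0}F_l\xi^l$ be holomorphic on $|\xi|<e^{7/k}$ with values in $\mathbb C^2$. Suppose that $|F|^2-1-|\xi|^{2k}$ has $L^1$ norm at most $\delta$ on this disc, where $\delta\le ck^{-C}$. Then*

$$|F_0|^2-1,\qquad |F_k|^2-1,\qquad \langle F_0,F_k\rangle,\qquad F_n\quad(0<n<k)$$

*all have modulus at most $Ck^C\delta$.*

Proof: Call a quantity small if it is at most $Ck^C\delta$. With $\xi=e^{t+i\theta}$, the $n$th Fourier coefficient of $|F|^2$ in $\theta$, for $n\ge0$, is

$$c_n(t)=\sum_l\langle F_l,F_{l+n}\rangle e^{(2l+n)t}.$$

Both $c_0-1-e^{2kt}$ and $c_n$, $n>0$, are small in $L^1(0,7/k)$.

For integers $0\le p\le3k$, let $(T_pu)(t)=u(t+1/k)-e^{p/k}u(t)$. This operator shortens the interval by $1/k$ and multiplies $L^1$ norms by at most $1+e^3$. It annihilates $e^{pt}$. For any other integer $m\ge0$, it multiplies $e^{mt}$ by a real number of modulus at least $1/k$.

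Applying $T_0^2T_{2k}^2$ to $c_0-1-e^{2kt}$ produces only non-negative terms. Hence $\sum_{l\ne0,k}|F_l|^2e^{2lt}$ is small in $L^1(0,3/k)$. By the Cauchy-Schwarz inequality, so is the sum of those terms of $c_n$ in which neither $l$ nor $l+n$ is $0$ or $k$. The remaining terms, for $n=0$, $n=k$ and $0<n<k$ respectively, are

$$(|F_0|^2-1)+(|F_k|^2-1)e^{2kt},\qquad \langle F_0,F_k\rangle e^{kt}+\langle F_k,F_{2k}\rangle e^{3kt},$$

$$\langle F_0,F_n\rangle e^{nt}+\langle F_{k-n},F_k\rangle e^{(2k-n)t}+\langle F_k,F_{k+n}\rangle e^{(2k+n)t}.$$

Each of these sums is small in $L^1(0,3/k)$ and has distinct exponents. At most two operators $T_p$ isolate any one term, so every displayed coefficient is small.

Thus $F_0,F_k$ form a nearly orthonormal basis of $\mathbb C^2$. For $0<n<k$, the inner products of $F_n$ with both are small, and so $F_n$ is small. □

**Proposition 2** *Let $g:\mathbb R^2\to SU(N)$ be smooth, and $\ell\mathbb Z^2$-periodic up to factors in the center of $SU(N)$. If $E(g)\le E_0+\eta^2$, then $\Gamma$ is 3-colorable.*

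Proof: Work on the torus of side $N\ell$, which carries $N^2$ copies of the drawing and on which $g$ is single-valued. By (3), $Q(\psi_1)\lesssim\eta^2$ and $\|\nabla\psi_j\|\lesssim\eta$ for $j\ge3$.

The Poincaré inequality and averaging give a point $z_0$ with $\|\psi_j-\psi_j(z_0)\|\lesssim\eta$ for all $j\ge3$. Project $\psi_1$ onto the orthogonal complement of these $N-2$ orthonormal vectors $\psi_j(z_0)$. Since $\psi_1\perp\psi_j$ pointwise, the result is a $\mathbb C^2$-valued function $\psi$ with

$$|\psi|\le1,\qquad\int(1-|\psi|^2)\lesssim\eta^2,\qquad Q(\psi)\lesssim\eta^2 .$$

As $\chi\le\frac12$, also $\|D_+\psi\|\lesssim\eta$.

*The lumps.* On the disc $|\xi|<e^{7/k}$ about $v$, the function $\Psi=\xi^kW\psi$ is smooth, and $|\xi^kW|^2=1+|\xi|^{2k}\le C$. By (2), $\|\bar\partial\Psi\|\lesssim\eta$ on this disc. The Cauchy transform is bounded on $L^2$ of a disc, so subtracting the transform of $\bar\partial\Psi$ gives a holomorphic $F$ with $\|\Psi-F\|\lesssim\eta$. Lemma 3 applies with $\delta\lesssim\eta$. Write $b_v=F_0$ and $a_v=F_k$.

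*Joining the lumps.* Outside the discs $|\xi|<1$, put

$$H=W\psi-\sum_vb_vw_v .$$

By (2) and (4), $\|\bar\partial H\|\lesssim\eta$ there. Near $v$, put $H_v=\sum_{l\ge k}F_l\xi^{l-k}$, which is holomorphic. On the annulus $1<|\xi|<e^{1/k}$,

$$H-H_v=\xi^{-k}(\Psi-F)+\sum_{0<l<k}F_l\xi^{l-k},$$

and this has $L^2$ norm $\lesssim\eta$.

Join $H_v$ to $H$ across each annulus using a cutoff with gradient $O(k)$. The result is a smooth periodic function $\tilde H$, and

$$\|\nabla\tilde H\|=2\|\bar\partial\tilde H\|\lesssim\eta.\tag{5}$$

Hence $\|\tilde H-a\|\lesssim\eta$ for a constant vector $a$. The mean of $\tilde H$ over $|\xi|<1$ is $a_v$, so $|a_v-a|\lesssim\eta$ for every $v$.

Let $b$ be a unit vector orthogonal to $a$. Each pair $a_v,b_v$ is nearly orthonormal in $\mathbb C^2$, so there are phases $\zeta_v$ with $|b_v-\zeta_vb|\lesssim\eta$.

*The contacts.* On the disc $|z-q|\le s$ we have $\chi=\frac12$, so $D_-\psi$ has $L^2$ norm $\lesssim\eta$ there. By (1) and (2), the same holds for $\partial(W\psi)$. By (5), it then holds for $\sum_{v\sim q}b_vw_v'$. Using (1) again,

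$$\rho^ks\,\Big|\sum_{v\sim q}b_v\Big|\lesssim\eta+\rho^ks^2 .$$

Thus $|\Sigma_q|\lesssim s^{1/2}$, and so $|\Sigma_q|\le\ell^{-3}$. Since $|\mathcal C|\le\ell^2$, part 2 of Lemma 1 applies to any one copy of the drawing. □

## 4. Discretization

Cover $\mathbb T$ by an $L\times L$ lattice of spacing $h=\ell/L$. For each edge, choose $X\in\mathfrak{su}(2)\oplus0$ with rational real and imaginary parts and $|X-hA_\mu(x)|\le h^2$. Set

$$U_\mu(x)=(I-X/2)(I+X/2)^{-1}=I-hA_\mu(x)+O(Kh^2).\tag{6}$$

These links lie in $SU(N)$. For $L$ a fixed power of $\ell$, they can be computed in polynomial time with $O(\log L)$ bits per entry.

Since $\mathfrak{su}(N)$ is simple, the kernel of $\pi$ is central, and $|d\pi(X)|^2=\iota|X|^2$ for a constant $\iota>0$. In this section, divide the Frobenius norm on the target space of $\pi$ by $\sqrt\iota$, so that $d\pi$ is an isometry. Maximizing $f_U$ is then the same as minimizing

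$$E_U(g)=\sum_{x,\mu}\big|\pi(g(x+he_\mu))-\pi(g(x)U_\mu(x))\big|^2=\frac2\iota\big(2rL^2-f_U(g)\big).\tag{7}$$

A lattice minimizer need not be smooth. When $\pi$ has a kernel, it might also contain vortices, around which it has no continuous lift to $SU(N)$. The next proof removes both difficulties by smoothing and projecting, as in [Schoen and Uhlenbeck, 1983]. The scale is chosen so that the energy saved by smoothing pays for the projection.

**Proposition 3** *There is a constant $C_2$, depending only on $N$ and $\pi$, such that for $L\ge\ell^{C_2}$:*

1. *if $\Gamma$ is 3-colorable, then $\min E_U\le E_0+\eta^2/4$;*
2. *if $\min E_U\le E_0+\eta^2/2$, then $\Gamma$ is 3-colorable.*

Proof: Restricting $g_\zeta$ to the lattice gives $E_U\le E(g_\zeta)+Kh$ by (6). Part 1 follows from Proposition 1.

For part 2, let $g$ minimize $E_U$, so that $E_U(g)\le E_U(I)\le K$. Cut each lattice square into two right triangles, and let $R$ be the piecewise linear interpolant of $\pi(g)$.

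Each edge is a leg of two triangles. Hence $\|\nabla R\|^2$ is the sum of the squared differences of $\pi(g)$ over the edges, and is at most $K$. On each triangle, $R$ is within $2h|\nabla R|$ of its vertex values. Let $\operatorname{dist}$ denote distance from the compact manifold $M=\pi(SU(N))$, and put $E^\pi(R)=\int|\nabla R+R\,d\pi(A)|^2$. With (6), these observations give

$$|R|\le C,\qquad\|\operatorname{dist}R\|\le Kh,\qquad|E^\pi(R)-E_U(g)|\le Kh.\tag{8}$$

*Smoothing.* Let $R_t=e^{t\Delta}R$ and $Y(t)=\|\nabla R\|^2-\|\nabla R_t\|^2$. Then $0\le Y\le K$, and

$$Y'=2\|\nabla^2R_t\|^2,\qquad\|R-R_t\|^2\le tY,\qquad\Big(\int|\nabla R_t|^4\Big)^{1/2}\le C\sqrt{Y'}.\tag{9}$$

The first two relations follow from Fourier series and the inequality $(1-e^{-x})^2\le x(1-e^{-2x})$. For the third, integration by parts and $|R_t|\le C$ give $\int|\nabla R_t|^4\le C\int|\nabla R_t|^2|\nabla^2R_t|$, and the Cauchy-Schwarz inequality applies. By (8) and (9),

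$$\|\operatorname{dist}R_t\|\le\sqrt{tY}+Kh.\tag{10}$$

*Projecting.* Choose $r_0>0$ so that the nearest point projection $p$ onto $M$ is smooth where $\operatorname{dist}<3r_0$. Let $0\le\beta\le1$ be a smooth function on the target space, equal to 1 where $\operatorname{dist}\le r_0$ and to 0 where $\operatorname{dist}\ge2r_0$. Put

$$\alpha=\beta(R_t),\qquad S=\alpha\,p(R_t),$$

extending $S$ by zero. On $M$, the derivative of $\beta p$ is an orthogonal projection and that of $\beta$ vanishes. Therefore

$$|\nabla S|^2+N|\nabla\alpha|^2\le(1+C\operatorname{dist}R_t)\,|\nabla R_t|^2 .$$

Integrating and using (9) and (10) gives, for a constant $C_1$,

$$\|\nabla S\|^2+N\|\nabla\alpha\|^2\le\|\nabla R\|^2-Y+C_1\big(\sqrt{tY}+Kh\big)\sqrt{Y'}.\tag{11}$$

*Choosing the scale.* Let $\tau=\eta^2/2$. Some $t\in[h,\sqrt h]$ satisfies

$$tY'(t)\le\frac{Y(t)+\tau}{4C_1^2}.$$

Otherwise $\log(Y+\tau)$ would increase by at least $\log(1/h)/(8C_1^2)$ over this interval. Its total increase is at most $\log(1+K/\tau)=O(\log\ell)$, so this is impossible for large $C_2$.

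At this $t$, the right side of (11) is at most $\|\nabla R\|^2-Y/2+\tau/2+K\sqrt h$. Also $\|S-R\|\le Kh^{1/4}$, by (9) and (10). The terms of $E^\pi$ containing $A$ consequently differ at $S$ and $R$ by at most $Kh^{1/4}$; for the term with $\nabla(S-R)$, integrate by parts. With (8), this yields

$$E^\pi(S)+N\|\nabla\alpha\|^2\le E_0+\eta^2-Y/2.\tag{12}$$

*Excluding vortices.* Locally $S=\alpha\,\pi(\hat g)$, where $\hat g$ is smooth, takes values in $SU(N)$, and is determined up to the center wherever $\alpha\ne0$. A skew-Hermitian matrix is orthogonal to the identity in the real inner product. Hence

$$E(\alpha\hat g)=N\|\nabla\alpha\|^2+\int\alpha^2|\nabla\hat g+\hat gA|^2\le N\|\nabla\alpha\|^2+E^\pi(S).$$

By (10), the set where $\alpha\ne1$ has area at most $K\sqrt h$. Lemma 2 thus gives

$$E(\alpha\hat g)\ge2\int V\alpha^2\ge E_0-\eta^2 .$$

Comparison with (12) shows that $Y\le4\eta^2$. Then (10) gives $\|\operatorname{dist}R_t\|^2\le t(8\eta^2+Kh)$.

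If $\operatorname{dist}R_t\ge r_0$ at some point, the heat kernel bound $|\nabla R_t|\le C/\sqrt t$ would force $\|\operatorname{dist}R_t\|^2\ge ct$. This is a contradiction, so $\alpha=1$ everywhere.

Thus $S$ maps $\mathbb T$ smoothly into $M$. Its lift $\hat g$ to the plane is periodic up to the center and satisfies $E(\hat g)\le E_0+\eta^2$. Proposition 2 completes the proof. □

**Theorem 1** *Fix $N\ge2$, $d\ge2$, a nontrivial finite-dimensional unitary representation $\pi$ of $SU(N)$, and $\varepsilon>0$. Given $SU(N)$ links on $(\mathbb Z/L\mathbb Z)^d$ and a rational number $\lambda$, it is NP-hard to distinguish between*

$$\max f_U\ge\lambda\qquad\text{and}\qquad\max f_U\le\lambda-L^{d-2-\varepsilon}.$$

*This holds even if every link is within $L^{-1+\varepsilon}$ of the identity, every plaquette is within $L^{-2+\varepsilon}$ of the identity, and the entries of the links are complex rationals of $O(\log L)$ bits.*

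Proof: First let $d=2$. Use the links (6), with $L$ a sufficiently large fixed power of $\ell$. Each link is $I+O(Kh)$. Each plaquette is $I+O(Kh^2)$, because $A$ is $K$-Lipschitz and the first order terms cancel. Since $K$ does not depend on $L$, the stated bounds follow.

A Riemann sum computes $E_0$ within $\eta^2/100$ in polynomial time. By (7) and Proposition 3, one can then compute $\lambda$ such that $\max f_U\ge\lambda$ if $\Gamma$ is 3-colorable, and $\max f_U\le\lambda-c\eta^2$ otherwise. If the power is large enough, $c\eta^2\ge L^{-\varepsilon}$.

For $d>2$, repeat these links on every two-dimensional slice and put $I$ on the other edges. Each slice contributes at most the two-dimensional maximum, and each remaining edge contributes at most $r$. Repeating a two-dimensional maximizer attains all these bounds. The gap is therefore multiplied by $L^{d-2}$. □

Remark: For $N=2$ and $\pi$ the covering map onto $SO(3)$, the problem is least squares rotation averaging. It is therefore NP-hard on a periodic square grid, even when each measured relative rotation has an adversarial error of only $O(L^{-1+\varepsilon})$.

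## 5. Weaker Fields

Let $d=N=2$ and $\pi(g)=g$. Identify $SU(2)$ with the unit quaternions, and use the quaternion modulus. Then

$$f_U(u)=2\sum_{e=(x,y)}\operatorname{Re}(u_xU_e\bar u_y)$$

is a quadratic form in quaternion variables, to be maximized over a product of spheres $S^3$. For sufficiently weak fields, the Lagrange multipliers certify the maximum, as they do on a single sphere. The form of the certificate is standard; see [Bandeira et al., 2017].

**Theorem 2** *For the two-dimensional $SU(2)$ Landau gauge, there is a constant $c>0$ such that $\sum_e|U_e-1|^2\le c/\log L$ implies*

$$\max f_U=\min\Big\{\sum_x\mu_x:\ f_U(u)\le\sum_x\mu_x|u_x|^2\ \text{ for all quaternion vectors }u\Big\}.\tag{13}$$

*In particular, (13) holds for large $L$ if every link is within $L^{-1-\varepsilon}$ of the identity.*

Proof: Every feasible $\mu$ bounds the maximum from above. For the reverse inequality, let $g$ be a maximizer and replace $U_e$ by $g_xU_e\bar g_y$. This preserves both sides of (13) and does not increase $\delta^2=\sum|U_e-1|^2$. The constant function 1 is now a maximizer.

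Write $U_e=a_e+J_e$, with $a_e$ real and $J_e$ imaginary. Stationarity says that at each site the sum of $J_e$ over incoming edges equals the sum over outgoing edges. Put $\mu_x=\sum_{e\ni x}a_e$, so that $\sum\mu_x=\max f_U$.

Fix a site $o$. Stationarity and $\operatorname{Re}(u_xJ_e\bar u_x)=0$ give

$$\sum_x\mu_x|u_x|^2-f_U(u)=\sum_ea_e|u_y-u_x|^2-2\sum_e\operatorname{Re}\big((u_x-u_o)J_e(\bar u_y-\bar u_x)\big).$$

Let $Z=\sum_e|u_y-u_x|^2$. Fourier expansion and the Cauchy-Schwarz inequality give $|u_x-u_o|^2\le CZ\log L$, since the sum of $|m|^{-2}$ over nonzero $m\in\mathbb Z^2$ with $|m|\le L$ is $O(\log L)$.

Moreover, $a_e\ge1-\delta$ and $\sum|J_e|^2\le\delta^2$. The displayed expression is therefore at least $(1-\delta-C\delta\sqrt{\log L})Z$, which is non-negative for small $c$. Hence $\mu$ is feasible. □

The right side of (13) is a semidefinite program, whose value can be approximated to any prescribed accuracy in polynomial time.

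## 6. Conclusion

Global optimization is tractable at a single site. Unless P = NP, it is not tractable over the lattice, for the Landau or the maximal center gauge of any $SU(N)$, $N\ge2$, in any dimension $d\ge2$. Weakness and smoothness of the field do not help down to link size $L^{-1+\varepsilon}$. For the two-dimensional $SU(2)$ Landau gauge, the problem becomes tractable at link size $L^{-1-\varepsilon}$.

Theorem 1 concerns the worst case, at the accuracy stated there. It does not decide the difficulty for typical fields drawn from the Wilson measure, and it does not cover $U(1)$. The matching positive result has been proved here only in the setting of Theorem 2.
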